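\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The Worst-case Error of Repeated Eigen-updating\\ for Spectral Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral clustering of an evolving network becomes cheap if one stores only the leading eigenpairs of its matrix and truncates again after every change. Dhanjal, Gaudel and Cl\'emen\c{c}on bounded the canonical angles between the exact and the updated eigenvectors after one such update. Their algorithm performs many, and chaining one-step estimates loses an exponential factor. We extend their theorem to any number $T$ of updates and then determine the worst case. Let $k$ be the number of stored eigenvectors and $\rho$ the ratio of the width of the discarded spectrum to the eigengap. For updates of arbitrary size, rank and sign, the worst-case error initially grows as $\frac12\rho\sqrt{kT}$, with this exact constant. We also find the whole worst-case error curve as $\rho\to0$. It has a sharp threshold at $T=\tau_k/\rho$, where $\tau_k$ is explicit, $\tau_1=\pi+4$ and $\tau_k\sim\pi\sqrt{8/k}$. Below the threshold every sequence is tracked to within $O(\sqrt\rho)$. Above it, a leading eigenvector can be orthogonal to the computed subspace.
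\end{abstract}

\section{Introduction}

Networks of contacts, citations or purchases are rarely observed only once, and a common way of following their communities is to apply \emph{spectral clustering} \cite{ng} to each snapshot. Most of the cost lies in finding $k$ leading eigenvectors. The Incremental Approximate Spectral Clustering (IASC) algorithm of Dhanjal, Gaudel and Cl\'emen\c{c}on \cite{dgc} reduces it by keeping a low-rank eigen-decomposition, adding the latest change and truncating again. Exact eigenvectors are recomputed only periodically. The main theorem of \cite{dgc} bounds the error of the first update after a recomputation. It does not cover later updates, since the stored matrix is then no longer a truncation of the true one. This leaves open how the errors accumulate, and how long a recomputation can be postponed.

We answer both questions. First we give a computable bound for any number $T$ of updates, which contains that of \cite{dgc} as the case $T=1$. Next, suppose for simplicity that the true matrices are positive semi-definite, with $k$th eigenvalue at least $\sigma$ and $(k+1)$th at most $\beta$, and put $\rho=\beta/(\sigma-\beta)$. With no further assumption on the changes, we prove that the canonical angles $\Theta_T$ of the rank-$k$ method satisfy
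$$
\|\sin2\Theta_T\|_F\le\rho\sqrt{\frac{kT}{1-(T-1)\rho\sqrt{k/2}}}
$$
whenever the right-hand side is defined and less than one. We construct sequences that approach $\rho\sqrt{kT}$. Our main result, Theorem \ref{thm:main}, treats the time scale $T\asymp1/\rho$, where these two estimates separate. It gives the exact limit of the worst-case error and the exact time at which the method can first fail.

Section \ref{sec:updating} recalls the method and the known guarantees. In Section \ref{sec:proj} the error is written as a sequence of orthogonal projections, which leads to the bounds of Section \ref{sec:quality}. Section \ref{sec:worst} builds unfavourable sequences and Section \ref{sec:exact} proves the main result. We return to clustering in Section \ref{sec:cluster} and close with a discussion in Section \ref{sec:discussion}.
\medskip

\noindent\textbf{Notation}: Matrices are real. A symmetric $n\times n$ matrix $A$ has eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ and spread $\spr(A)=\lambda_1(A)-\lambda_n(A)$. The matrix $[A]_\ell$ keeps its first $\ell$ eigenpairs, with ties broken arbitrarily. A \emph{frame} $W$ is a matrix with orthonormal columns, and $P_W^\perp=I-WW^\top$. We write $\preceq$ for the semi-definite order, $x_+=\max(x,0)$ and $v\vee y=vy^\top+yv^\top$. Standard facts (Weyl's inequalities, interlacing, the Eckart--Young theorem, and the rank and inertia of Schur complements) can be found in \cite{hj}.

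\section{Eigen-updating}\label{sec:updating}

Let $A_0,\dots,A_T$ be symmetric $n\times n$ matrices with changes $B_t=A_t-A_{t-1}$, and let $k\le\ell<n$. Between two recomputations, the method forms
$$
M_0=A_0,\qquad M_t=[M_{t-1}]_\ell+B_t,
$$
and stores $[M_t]_\ell$. For low-rank $B_t$ the cost of a step is linear in $n$ \cite{dgc}, as in the SVD updates of \cite{zha,brand}. Let $W_t$ be the frame of the $\ell$ stored eigenvectors, $V_t$ its first $k$ columns, and $\pi_j^{(t)}=\lambda_j(M_t)$. The diagonal matrix $\Theta_t$ holds the canonical angles between the range of $V_t$ and the leading $k$-dimensional eigenspace of $A_t$. The error matrix is
$$
E_t=A_t-[M_t]_\ell,\qquad\text{so that}\qquad M_t=A_t-E_{t-1}\quad(t\ge1).
$$

Theorem 5.4 of \cite{dgc} concerns $\ell=k$ and positive semi-definite $A_0,A_1$. It states that, in the Frobenius and spectral norms,
\begin{equation}\label{eq:dgc}
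\|\sin\Theta_1\|\le\frac{\|E_0V_1\|}{\pi_k^{(1)}-\pi_{k+1}^{(1)}-\lambda_{k+1}(A_0)}
\end{equation}
if the denominator is positive. A single update is by now well understood. Besides the theorems of Davis and Kahan \cite{dk}, Seelmann's sharp estimate for semi-definite perturbations \cite{seelmann} gives $\|\sin2\Theta_1\|_2\le\rho$. Mitz et al.\ \cite{mss,ms} analyse one-step formulas which replace the unknown eigenvalues by a constant.

Less is known about repeated updates. Summing the norms of the discarded parts gives an a posteriori bound on $E_T$, see for example Staykov \cite{staykov}. Each discarded part, however, depends on the earlier errors. In the setting of the introduction, Weyl's inequality gives only $\|E_t\|_2\le2\|E_{t-1}\|_2+\beta$. This yields angles of order $2^T\rho$ and covers about $\log_2(1/\rho)$ updates. Much better estimates hold when columns are appended to a data matrix, because the discarded parts are then mutually orthogonal, see Chahlaoui et al.\ \cite{cgv}. General additive changes lack this orthogonality.

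The closest analysis of general changes is that of dynamical low-rank approximation, the continuous-time analogue of the method. The estimates of Koch and Lubich \cite{kl}, refined by Feppon and Lermusiaux \cite{fl}, contain a factor exponential in the length of the path. Other estimates require the velocity of the matrix to be nearly tangent to the low-rank manifold \cite{kl,kv}. We borrow the tangent projection from this literature, but place no restriction on the $B_t$. For graphs, \cite{eini} develops other projection updates and \cite{laenen} proves guarantees for a different dynamic clustering algorithm. We know of no earlier bound for the present method that is polynomial in $T$ under spectral assumptions alone.

\section{The Error as a Sequence of Projections}\label{sec:proj}

For a frame $W$ and a symmetric matrix $X$, define $\cP_WX=X-P_W^\perp XP_W^\perp$. The map $\cP_W$ is an orthogonal projection for the Frobenius inner product. It vanishes on $X$ exactly when $XW=0$, and
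\begin{equation}\label{eq:norm}
\|\cP_WX\|_F^2=\|W^\top XW\|_F^2+2\|P_W^\perp XW\|_F^2=2\|XW\|_F^2-\|W^\top XW\|_F^2.
\end{equation}
Fix a real number $\mu$, used only in the analysis, and put
$$
X_t=E_t-\mu I,\qquad F_t=\cP_{W_t}X_t,\qquad N_t=X_t-F_t,\qquad R_t=P_{V_t}^\perp A_tV_t.
$$

\begin{lemma}\label{lem:rec}
For every $t$,
$$
N_t=P_{W_t}^\perp(A_t-\mu I)P_{W_t}^\perp,\qquad F_{t+1}=\cP_{W_{t+1}}X_t,\qquad R_t=P_{V_t}^\perp F_tV_t.
$$
In particular $2\|R_t\|_F^2\le\|F_t\|_F^2$.
\end{lemma}
\begin{proof}
The first identity holds because $P_{W_t}^\perp[M_t]_\ell=0$. The second holds because $X_{t+1}-X_t=M_{t+1}-[M_{t+1}]_\ell$ annihilates $W_{t+1}$. The columns of $V_t$ are eigenvectors of $[M_t]_\ell$, so $R_t=P_{V_t}^\perp X_tV_t$, and $N_tV_t=0$ gives the third. The inequality follows from \eqref{eq:norm}.
\end{proof}

Thus an update overwrites one block of the error with the same block of the true matrix, much as a step of Kaczmarz's method \cite{kaczmarz} enforces one equation. The change $B_t$ no longer appears. The next lemma limits what one step can add to $F_t$.

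\begin{lemma}\label{lem:growth}
Let $W'$ be any frame, let $S=P_{W_t}^\perp W'$, and let $Z$ be a frame spanning the range of $S$. Then
\begin{align}
\|\cP_{W'}X_t\|_F&\le\|F_t\|_F+\sqrt2\,\|N_t\|_2\|S\|_F,\label{eq:lin}\\
\|\cP_{W'}X_t\|_F^2&\le\|F_t\|_F^2+\|\cP_ZN_t\|_F^2.\label{eq:quad}
\end{align}
\end{lemma}
\begin{proof}
Since $N_tW'=N_tS$, the triangle inequality and \eqref{eq:norm} give \eqref{eq:lin}. The projectors $P_Z^\perp$ and $P_{W_t}^\perp$ commute, so $N_tP_Z^\perp W'=N_tP_Z^\perp S=0$. Hence $\cP_{W'}$ annihilates $N_t-\cP_ZN_t$, and
$$\cP_{W'}X_t=\cP_{W'}(F_t+\cP_ZN_t).$$
The matrix $\cP_ZN_t$ annihilates $W_t$ and is therefore orthogonal to $F_t$. This proves \eqref{eq:quad}.
\end{proof}

\section{Eigen-approximation Quality}\label{sec:quality}

To use Lemma \ref{lem:growth} we must control $N_t$, which contains a part of the leading eigenvalues of $A_t$ whenever $V_t$ is inexact. We first show that this part is quadratic in the residual, however large those eigenvalues are.

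\subsection{Residuals and Canonical Angles}

In this subsection $A$ is symmetric with $\alpha\le\lambda_n(A)$ and $\lambda_{k+1}(A)\le\beta$. For an $n\times k$ frame $V$, let $H=V^\top AV$ and $R=P_V^\perp AV$. Let $\Theta$ hold the angles between $V$ and the leading $k$-dimensional eigenspace of $A$.

\begin{theorem}[Davis and Kahan \cite{dk}]\label{thm:dk}
If $H\succeq(\beta+\delta)I$ with $\delta>0$, then $\|\tan\Theta\|\le\|R\|/\delta$. If $\lambda_k(A)\ge\beta+g$ with $g>0$, then $\|\sin2\Theta\|\le2\|R\|/g$. Both statements hold in every unitarily invariant norm.
\end{theorem}

\begin{lemma}\label{lem:schur}
If $H\succeq(\beta+\delta)I$ with $\delta>0$, then
\begin{equation}\label{eq:schur}
\alpha P_V^\perp+R(H-\alpha I)^{-1}R^\top\preceq P_V^\perp AP_V^\perp\preceq\beta P_V^\perp+R(H-\beta I)^{-1}R^\top.
\end{equation}
Moreover, if the range of a frame $W$ contains that of $V$, then $P_W^\perp AP_W^\perp=J+K$ with $\alpha P_W^\perp\preceq J\preceq\beta P_W^\perp$ and $\|K\|_F\le\|R\|_F^2/\delta$.
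\end{lemma}
\begin{proof}
The Schur complement of $H-\alpha I$ in $A-\alpha I\succeq0$ is positive semi-definite. The matrix $A-\beta I$ has at most $k$ positive eigenvalues and its block $H-\beta I$ already has $k$, so the Schur complement of that block is negative semi-definite. This is \eqref{eq:schur}.

Let $K$ be the positive part of $P_W^\perp(A-\beta I)P_W^\perp$. Then $J=P_W^\perp AP_W^\perp-K$ lies in the stated range. Taking the trace of the right inequality of \eqref{eq:schur} over the range of $K$ gives $\|K\|_F\le\tr K\le\|R\|_F^2/\delta$.
\end{proof}

The next lemma verifies the hypothesis on $H$ by the usual continuity argument, as in \cite{dk,seelmann}.

\begin{lemma}\label{lem:branch}
Suppose that $\lambda_k(A)\ge\beta+g$ and that $V$ spans the leading $k$-dimensional eigenspace of $A-E$, where $E$ is symmetric and $\spr(E)<g$. Then $\|R\|_2<g/2$, $H\succeq(\beta+g-\|R\|_2)I$, and all the angles are less than $\pi/4$.
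\end{lemma}
\begin{proof}
For $0\le s\le1$ the $k$th eigengap of $A-sE$ is at least $g-s\spr(E)>0$, so its leading eigenspace varies continuously. Let $V(s)$ span it, and define $H(s),R(s)$ from $A$ and $V(s)$. For every $c$ we have $R(s)=sP_{V(s)}^\perp(E-cI)V(s)$, whence $\|R(s)\|_2\le\spr(E)/2<g/2$.

Each eigenvalue of $H(s)$ is within $\|R(s)\|_2$ of the spectrum of $A$, so none equals $\beta+g/2$. They all exceed this value at $s=0$, and hence at $s=1$. Each is therefore within $\|R\|_2$ of $[\beta+g,\infty)$. Finally, Theorem \ref{thm:dk} with $\delta=g/2$ gives $\|\tan\Theta\|_2<1$.
\end{proof}

\subsection{A Computable Bound for Any Number of Updates}

Let $S_t=P_{W_{t-1}}^\perp W_t$ and $p_t=\rank S_t\le\ell$. Both are available to the algorithm. Since $S_t\,(W_t^\top M_tW_t)=P_{W_{t-1}}^\perp B_tW_t$, we also have $p_t\le\rank B_t$ when the stored eigenvalues are nonzero.

\begin{theorem}\label{thm:post}
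Let $A_0,\dots,A_T$ be positive semi-definite and let $\beta_t\ge\lambda_{k+1}(A_t)$. Set $r_0=0$, $r_1=\|E_0W_1\|_F$ and, for $t\ge1$,
\begin{align*}
\delta_t&=\pi_k^{(t)}-\beta_t-\sqrt2\,r_{t-1},\\
r_{t+1}&=\min\left\{r_t+\Big(\beta_t+\frac{r_t^2}{\delta_t}\Big)\|S_{t+1}\|_F,\ \sqrt{r_t^2+\frac12\Big(\sqrt{p_{t+1}}\,\beta_t+\frac{r_t^2}{\delta_t}\Big)^2}\right\}.
\end{align*}
If $\delta_1,\dots,\delta_T>0$, then $\lambda_k(A_T)>\lambda_{k+1}(A_T)$ and $\|\tan\Theta_T\|_F\le r_T/\delta_T$.
\end{theorem}
\begin{proof}
Take $\mu=0$, so that every $N_t\succeq0$. We show by induction that $\|F_t\|_F\le\sqrt2\,r_t$, which implies $\|R_t\|_F\le r_t$. We have $F_0=0$, and the case $t=1$ follows from \eqref{eq:norm}. If the claim holds up to $t$, then
\begin{equation}\label{eq:ritz}
V_t^\top A_tV_t=V_t^\top(M_t+F_{t-1}+N_{t-1})V_t\succeq(\beta_t+\delta_t)I.
\end{equation}
By Lemma \ref{lem:schur}, $N_t=J+K$ with $0\preceq J\preceq\beta_tI$ and $\|K\|_F\le r_t^2/\delta_t$. Now \eqref{eq:lin} with $W'=W_{t+1}$ gives the first term of the minimum. For the second, put $G=Z^\top JZ$. From $J^2\preceq\beta_tJ$ and \eqref{eq:norm},
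$$\|\cP_ZJ\|_F^2\le\tr(2\beta_tG-G^2)\le p_{t+1}\beta_t^2,$$
and \eqref{eq:quad} completes the induction. The conclusions follow from \eqref{eq:ritz} at $t=T$, by interlacing and Theorem \ref{thm:dk}.
\end{proof}

Because $A_t=M_t+\sum_{s<t}(M_s-[M_s]_\ell)$, one may always take
$$\beta_t=\pi_{k+1}^{(t)}+\sum_{s=0}^{t-1}(\pi_{\ell+1}^{(s)})_+.$$
With this choice, $T=1$ and $\ell=k$, the theorem is \eqref{eq:dgc} with tangents in place of sines. The spectral norm version follows in the same way from $R_1=P_{V_1}^\perp E_0V_1$. That special case is classical, and the new content lies in $T\ge2$.

\subsection{Square-root Growth of the Error}

We now ask what can be promised from the spectra alone. For the rest of the paper fix $\alpha\le0\le\beta<\sigma$ with $\alpha<\beta$, and put
$$
g=\sigma-\beta,\qquad h=\frac{\beta-\alpha}2,\qquad\mu=\frac{\alpha+\beta}2,\qquad\rho=\frac{2h}{g}.
$$

\begin{definition}
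A symmetric matrix is \emph{admissible} if its first $k$ eigenvalues are at least $\sigma$ and the others lie in $[\alpha,\beta]$. A sequence is admissible if all its members are.
\end{definition}

The positive semi-definite case is $\alpha=0$.

\begin{theorem}\label{thm:sqrt}
Let $A_0,\dots,A_T$ be admissible and let $p=\ell$. If $\alpha=-\beta$, one may instead take any positive integer $p\ge\max_tp_t$. Put $\kappa=\rho\sqrt{p/2}$ and suppose that $p\rho^2T+(T-1)\kappa<1$. Then all the angles in $\Theta_T$ are less than $\pi/4$, and
$$
\|\sin2\Theta_T\|_F\le\rho\sqrt{\frac{pT}{1-(T-1)\kappa}}.
$$
\end{theorem}
\begin{proof}
Let $u_t=t/(1-(t-1)\kappa)$ and $r_t=h\sqrt{pu_t}$. The hypothesis gives $r_1\le\dots\le r_T<g/2$. We prove for $1\le t\le T$ that
\begin{equation}\label{eq:ind}
\|F_t\|_F^2\le2r_t^2\qquad\text{and}\qquad\spr(E_{t-1})\le2r_t.
\end{equation}
The spectrum of $E_0$ lies in $[\alpha,\beta]$, so $\|X_0\|_2\le h$, and \eqref{eq:norm} gives the case $t=1$. For the second choice of $p$ we use here that $\mu=0$ and $X_0W_1=X_0S_1$.

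Assume \eqref{eq:ind} for some $t<T$. By Lemma \ref{lem:branch} we may apply Lemma \ref{lem:schur} with $\delta=g/2$. Thus $N_t$ is the sum of a matrix of spectral norm at most $h$ and one of Frobenius norm at most $2r_t^2/g$. For any frame $Z$ with at most $p$ columns,
$$\|\cP_ZN_t\|_F\le\sqrt{2p}\,h+2r_t^2/g=\sqrt{2p}\,h\,(1+\kappa u_t).$$
Since $(1+\kappa)(1-t\kappa)\le1-(t-1)\kappa$, we have
$$
(1+\kappa u_t)^2=\frac{(1+\kappa)^2}{(1-(t-1)\kappa)^2}\le\frac{1+\kappa}{(1-(t-1)\kappa)(1-t\kappa)}=u_{t+1}-u_t.
$$
Hence \eqref{eq:quad} gives $\|\cP_{W'}X_t\|_F^2\le2r_{t+1}^2$ whenever $P_{W_t}^\perp W'$ has rank at most $p$. The choice $W'=W_{t+1}$ bounds $F_{t+1}$. For the spread, take the single column $w=(w_1+w_n)/\sqrt2$, where $w_1,w_n$ are orthonormal eigenvectors for the extreme eigenvalues of $X_t$. By \eqref{eq:norm}, $\spr(E_t)/2=\|P_w^\perp X_tw\|\le r_{t+1}$. This proves \eqref{eq:ind}.

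The theorem now follows from $\|R_T\|_F\le r_T$, Lemma \ref{lem:branch} and Theorem \ref{thm:dk}.
\end{proof}

The bound involves neither $n$, nor $\lambda_1(A_t)$, nor the size of the changes. If $\alpha=-\beta$ and the changes have rank one, it is also independent of $k$ and $\ell$, provided the stored eigenvalues are nonzero.

\section{Worst-case Sequences}\label{sec:worst}

In this section and the next, $\ell=k$ and $n\ge3k$. It is easier to design the errors $X_t$ first and to recover the matrices $A_t$ afterwards.

\subsection{Steering the Error}

\begin{definition}
A \emph{move} consists of an $n\times k$ frame $V$, a symmetric matrix $C$ with $CV=0$ and $\|C\|_2\le h$, and a $k\times k$ matrix $D$ with $0\preceq D\preceq I/g$. It acts by
$$X\longmapsto\cP_VX+C+RDR^\top,\qquad R=P_V^\perp XV,$$
and is \emph{allowed} at $X$ if $\|D\|_2\|X\|_2<2/5$. A move with $C=0$ and $D=0$ is a \emph{projection}. A matrix is \emph{reachable in $t$ moves} if at most $t$ allowed moves lead to it from $X_0=E_0-\mu I$, for some admissible $A_0$.
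\end{definition}

\begin{lemma}\label{lem:real}
If $X$ is reachable in $t$ moves, there are admissible sequences for which $X_t$ is arbitrarily close to $X$.
\end{lemma}
\begin{proof}
Consider first an allowed move at $X_s$ with $D$ invertible, and set
$$
A_{s+1}=\beta VV^\top+\mu P_V^\perp+C+(VD^{-1}+R)D(VD^{-1}+R)^\top.
$$
The first three terms form a matrix with spectrum in $[\alpha,\beta]$, and the last is positive semi-definite of rank $k$. Also $V^\top A_{s+1}V=\beta I+D^{-1}\succeq\sigma I$. So $A_{s+1}$ is admissible. Furthermore,
$$
M_{s+1}=V(hI+D^{-1}-V^\top X_sV)V^\top+\big(C+RDR^\top-P_V^\perp X_sP_V^\perp\big)
$$
is block diagonal. With $d=\|D\|_2$ and $e=\|X_s\|_2$, the eigenvalues of the first block are at least $h+1/d-e$, and those of the second are at most $h+de^2+e$. As $de<2/5$, the first number is the larger. The algorithm therefore selects the range of $V$, and by Lemma \ref{lem:rec} it performs the move.

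In general, replace each $D$ by $(1-\varepsilon)D+\varepsilon I/g$. By continuity the moves remain allowed for small $\varepsilon$, and their result tends to $X$ as $\varepsilon\to0$. A sequence can be lengthened by repeating $A_0$, which leaves the error unchanged.
\end{proof}

We say that $X$ has \emph{type} $(b_1,\dots,b_k)$ if $X=\sum_jb_j\,v_j\vee y_j$ with $b_j\ge0$ and $v_1,y_1,\dots,v_k,y_k$ orthonormal. Type $(b)$ is short for type $(b,0,\dots,0)$.

One simple operation restores this form. Suppose that $X$ has an invariant plane on which its determinant is $-b^2<0$. The plane has an orthonormal basis $v,y$ with $v^\top Xv=0$ and $Xv=by$, and then
\begin{equation}\label{eq:clean}
\cP_vX=b\,v\vee y.
\end{equation}

\begin{lemma}\label{lem:ops}
Let $X$ have type $(b_1,\dots,b_k)$.
\begin{enumerate}
\item[(a)] One allowed move increases every $b_j^2$ by $h^2$.
\item[(b)] For $j\ge2$ and $m\ge1$, a sequence of $m$ projections replaces $b_j$ by $0$ and $b_1^2$ by $b_1^2+b_j^2\cos^{2m}(\pi/2m)$, leaving the other values unchanged.
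\item[(c)] If $X$ has type $(b)$ with $b>0$, at most $52g^2/b^2$ allowed moves lead to a type $(b')$ with $b'>g/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Extend the orthonormal family by $z_1,\dots,z_k$. Take $V=[v_1\cdots v_k]$, $C=h\sum_jz_j\vee y_j$ and $D=0$. The result is $\sum_j(b_jv_j+hz_j)\vee y_j$.

(b) We turn a vector through a right angle by many projections, a familiar device (see for example \cite{kp}). Keep the columns $v_i$, $i\ne j$, and use $v_j\cos(s\pi/2m)+y_1\sin(s\pi/2m)$ as the $j$th column of the $s$th frame. The terms $v_i\vee y_i$ with $i\ne j$ are fixed by these projections. Since $y_j$ is orthogonal to each frame, $\cP_V(w\vee y_j)=(VV^\top w)\vee y_j$ for every $w$. After $m$ steps the first and $j$th terms therefore add up to $\big(b_1v_1+b_j\cos^m(\pi/2m)\,y_j\big)\vee y_1$.

(c) Suppose $b\le g/2$ and let $a=b^2/(g+3b)$. The range of $X$ has an orthonormal basis $v,y$ with $y^\top Xy=a/2=-v^\top Xv$, and then $(y^\top Xv)^2=b^2-a^2/4$. Let $V$ consist of $v$ and $k-1$ vectors from the kernel of $X$. Take $C=0$ and $D=dI$, where $d=a/(b^2-a^2/4)$. This is an allowed move, because $1/d=g+3b-a/4>g+5b/2$.

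The move changes the entry $y^\top Xy$ to $a$, so the determinant on the plane becomes $-b^2-a^2/4$. By \eqref{eq:clean}, one projection then gives type $(\tilde b)$ with $\tilde b^2=b^2+a^2/4$, and
$$
\frac1{b^2}-\frac1{\tilde b^2}=\frac1{4(g+3b)^2+b^2}\ge\frac1{26g^2}.
$$
This pair of moves can therefore be made at most $26g^2/b^2$ times before the value exceeds $g/2$.
\end{proof}

\subsection{From Errors to Angles}

\begin{lemma}\label{lem:last}
Let $X$ have type $(b_1,\dots,b_k)$ and be reachable in $T-1$ moves. If every $b_j<g/2$, there are admissible sequences whose angles $\Theta_T$ are arbitrarily close to $\theta_j=\frac12\arcsin(2b_j/g)$, $j=1,\dots,k$. If $b_1>g/2$, there is an admissible sequence with $\|\sin\Theta_T\|_2=1$.
\end{lemma}
\begin{proof}
In the first case put $u_j=v_j\cos\theta_j+y_j\sin\theta_j$ and $A_T=\beta I+g\sum_ju_ju_j^\top$. If $X_{T-1}=X$, then $M_T=hI+g\sum_ju_ju_j^\top-X$ has the eigenvectors $v_j$, with eigenvalues $h+g\cos^2\theta_j>h+g/2$. Its other eigenvalues, $h+g\sin^2\theta_j$ and $h$, are less than $h+g/2$. The angles are thus the $\theta_j$. They depend continuously on $X_{T-1}$ near $X$, so Lemma \ref{lem:real} applies.

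In the second case Lemma \ref{lem:real} provides a sequence with $\spr(E_{T-1})>g$. Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $E_{T-1}$, in decreasing order of eigenvalue, and take
$$A_T=\beta I+g\,w_1w_1^\top+2g\sum_{j=2}^kw_jw_j^\top.$$
The eigenvalues of $M_T$ at $w_2,\dots,w_k$ and $w_n$ all exceed the one at $w_1$. Hence $V_T$ is orthogonal to $w_1$, which is one of the $k$ leading eigenvectors of $A_T$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $\rho\sqrt T<1$, the supremum of $\|\sin2\Theta_T\|_F$ over admissible sequences is at least $\rho\sqrt{kT}$.
\end{theorem}
\begin{proof}
Take orthonormal vectors $v_j,y_j,z_j$, put $Q=\sum_jz_jz_j^\top$, and let
$$A_0=\sigma Q+\mu(I-Q)+h\sum_jv_j\vee y_j,\qquad\text{so that}\qquad X_0=h\sum_jv_j\vee y_j-\mu Q.$$
Apply the move of Lemma \ref{lem:ops}(a) $T-1$ times. The first application also erases $\mu Q$. For $T\ge2$ we reach type $(h\sqrt T,\dots,h\sqrt T)$, and Lemma \ref{lem:last} gives the claim. For $T=1$ its proof applies directly, since the extra term only produces the eigenvalue $h+\mu<h+g/2$.
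\end{proof}

Theorems \ref{thm:sqrt} and \ref{thm:lower} agree up to a factor $1+o(1)$ whenever $T\rho\sqrt k\to0$.

\section{The Exact Worst-case Error}\label{sec:exact}

When $T$ is of order $1/\rho$, the quadratic term in \eqref{eq:schur} is as large as the discarded spectrum, and the error begins to feed on itself. To describe this regime, define for $x\ge0$
$$
\varphi(x)=2x^2-(x-1)_+^2,\qquad f_k(x)=\frac{2k+\varphi(x)}8.
$$
Let $\chi_k$ solve $\chi_k'=f_k(\chi_k)$ with $\chi_k(0)=0$. It equals $\sqrt k\tan(\sqrt k\,\tau/4)$ until it reaches $1$, and it blows up at
$$
\tau_k=\int_0^\infty\frac{dx}{f_k(x)}=\frac4{\sqrt k}\arctan\frac1{\sqrt k}+\frac8{\sqrt{2k-2}}\arctan\sqrt{\frac{k-1}2}.
$$
For $k=1$ the last term is read as $4$.

\begin{theorem}\label{thm:main}
Fix $k=\ell$, $n\ge3k$ and $\tau>0$, and let $T=\lfloor\tau/\rho\rfloor$.
\begin{enumerate}
\item[(i)] If $\tau<\tau_k$ then, in both the Frobenius and the spectral norm,
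$$\lim_{\rho\to0}\ \frac1\rho\,\sup\|\sin\Theta_T\|^2=\chi_k(\tau),$$
where the supremum is over admissible sequences.
\item[(ii)] If $\tau>\tau_k$ then, for all sufficiently small $\rho$, there is an admissible sequence with $\|\sin\Theta_T\|_2=1$.
\end{enumerate}
\end{theorem}

Scaling all matrices does not affect the angles, so in the proof we take $h=1/2$ and $g=1/\rho\to\infty$. It suffices to prove the upper bound in the Frobenius norm and the lower bounds in the spectral norm.

\subsection{Proof of the Upper Bound}

Let $\tau<\tau_k$ and $L=\chi_k(\tau)+1$. Define
$$
x_t=\frac{\|F_t\|_F^2}{2g},\qquad\Gamma_t=\frac{R_tR_t^\top}g=\frac{P_{V_t}^\perp F_t^2P_{V_t}^\perp}g,\qquad
\Phi_t=\tr F_t^2-\frac{\tr F_t^3}{3g}-\frac{\|\Gamma_t\|_F^2}4.
$$
By Lemma \ref{lem:rec}, $\tr\Gamma_t\le x_t$. The cubic term in $\Phi_t$ will centre the quadratic part of $N_t$, just as $\mu$ centres the discarded spectrum.

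Call an index $t\ge1$ \emph{regular} if $x_t\le L$ and $\spr(E_{t-1})<g$. Since $\|X_0\|_2\le1/2$, the index $1$ is regular for large $g$, and $\Phi_1=O(1)$. The estimates below are uniform over admissible sequences and regular indices.

\medskip\noindent\emph{Step 1: the overwritten block.}
Let $t$ be regular, $H=V_t^\top A_tV_t$ and $D=(H-\beta I)^{-1}$. We have $R_t=O(\sqrt g)$, so Lemma \ref{lem:branch} gives $0\preceq D\preceq(1+o(1))I/g$. The two inverses in \eqref{eq:schur} differ by $O(g^{-2})$. Consequently
\begin{equation}\label{eq:N}
N_t=C+R_tDR_t^\top,\qquad CV_t=0,\qquad\|C\|_2\le\tfrac12+o(1).
\end{equation}
In particular $N_t=O(1)$ and $X_t=O(\sqrt g)$. It follows that $\spr(E_t)<g$ and $x_{t+1}\le x_t+O(1/g)$.

\medskip\noindent\emph{Step 2: an identity.}
Since $\tr(F_tN_t)=\tr(F_tN_t^2)=0$ and $\tr(F_t^2N_t)=g\tr(\Gamma_tN_t)$,
$$
\tr X_t^2-\frac{\tr X_t^3}{3g}=\Phi_t+\|Y\|_F^2-\frac{\tr N_t^3}{3g},\qquad Y=N_t-\tfrac12\Gamma_t.
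$$
We can also write $X_t=F_{t+1}+N'$ with $N'=P_{V_{t+1}}^\perp X_tP_{V_{t+1}}^\perp$. The same identity then holds with $\Phi_{t+1}$, $N'$ and $Y'=N'-\frac12\Gamma_{t+1}$ on the right. Moreover,
$$|\tr N'^3|\le\|X_t\|_2\|N'\|_F^2=O(\sqrt g)\,(1+\|Y'\|_F^2).$$
Subtracting the two identities yields
\begin{equation}\label{eq:diff}
\Phi_{t+1}-\Phi_t\le\|Y\|_F^2-(1-o(1))\|Y'\|_F^2+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the gain in one update.} We claim that
\begin{equation}\label{eq:gain}
\Phi_{t+1}-\Phi_t\le2f_k(x_t)+o(1).
\end{equation}
Otherwise there are instances with $g\to\infty$ in which the left side exceeds $2f_k(x_t)$ by a fixed positive amount. By \eqref{eq:diff}, $Y'$ is bounded along them. In each instance take a singular value decomposition $R_tV_t^\top=\sum_{i\le k}s_iy_iv_i^\top$ with $s_i$ decreasing, where the $v_i$ span the range of $V_t$ and the $y_i$ are orthogonal to it. Express all matrices in an orthonormal basis $v_1,\dots,v_k,y_1,\dots,y_{n-k}$.

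Put $\Xi=R_tDR_t^\top-\frac12\Gamma_t$, so that $Y=C+\Xi$. Along a subsequence $x_t,\Gamma_t,C,\Xi,Y'$ converge to limits $x,\bar\Gamma,\bar C,\bar\Xi,\bar Y'$, with
$$\|\bar C\|_2\le\tfrac12,\qquad-\tfrac12\bar\Gamma\preceq\bar\Xi\preceq\tfrac12\bar\Gamma,\qquad\tr\bar\Gamma\le x.$$
Let $q=\rank\bar\Gamma\le k$. Use the block index $1$ for $y_1,\dots,y_q$ and the index $2$ for the remaining $y_i$. Both $\bar\Gamma$ and $\bar\Xi$ vanish outside the $(1,1)$ block.

The matrix $F_t+(N_t-Y')=F_{t+1}+\frac12\Gamma_{t+1}$ has rank at most $2k$, since its range lies in the span of the columns of $V_{t+1}$ and $R_{t+1}$. Delete the rows and columns of $v_{q+1},\dots,v_k$. What remains of $F_t$ is zero except for the block
$$\begin{pmatrix}O(\sqrt g)&\Sigma\\ \Sigma&0\end{pmatrix},\qquad\Sigma=\operatorname{diag}(s_1,\dots,s_q),$$
on $v_1,\dots,v_q,y_1,\dots,y_q$. Its inverse is $O(g^{-1/2})$, because $s_q^2/g$ has a positive limit. The matrix $N_t-Y'$ is bounded. In the sum, the Schur complement of this $2q\times2q$ block therefore tends to $\bar C_{22}-\bar Y'_{22}$, which must have rank at most $2(k-q)$. (If $q=0$ there is no block to eliminate.) By the Eckart--Young theorem,
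$$\|\bar Y'\|_F^2\ge\|\bar Y'_{22}\|_F^2\ge\|\bar C_{22}\|_F^2-\frac{k-q}2.$$
We also have $\|\bar C_{11}\|_F^2+\|\bar C_{21}\|_F^2\le q/4$. If $\xi_i$ are the eigenvalues of $\bar\Xi_{11}$, then
\begin{align*}
\|\bar C+\bar\Xi\|_F^2-\|\bar Y'\|_F^2
&\le\|\bar C_{11}+\bar\Xi_{11}\|_F^2+2\|\bar C_{21}\|_F^2+\frac{k-q}2\\
&\le\frac k2+2\|\bar\Xi_{11}\|_F^2-\|\bar\Xi_{11}-\bar C_{11}\|_F^2
\ \le\ \frac k2+\frac14\sum_i\varphi(2|\xi_i|).
\end{align*}
The last step uses that the diagonal entries of $\bar C_{11}$ in an eigenbasis of $\bar\Xi_{11}$ have modulus at most $1/2$. In the same basis one sees that $\sum_i2|\xi_i|\le\tr\bar\Gamma\le x$. The function $\varphi$ is increasing and convex with $\varphi(0)=0$, so the right side is at most $k/2+\varphi(x)/4=2f_k(x)$. With \eqref{eq:diff}, this contradicts the choice of the instances and proves \eqref{eq:gain}.

\medskip\noindent\emph{Step 4: summation.}
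Suppose that $1,\dots,t-1$ are regular and $t\le T$. Then $x_t\le L+1$ by Step 1, so $\Phi_t=2gx_t+O(\sqrt g)$. Summing \eqref{eq:gain}, and using that $f_k$ and $\chi_k$ are increasing, we obtain
$$
x_t\le\frac1g\sum_{s=1}^{t-1}f_k(x_s)+o(1),\qquad\chi_k(t/g)\ge\frac1g\sum_{s=1}^{t-1}f_k(\chi_k(s/g)).
$$
As $f_k$ is Lipschitz on $[0,L]$, the discrete Gronwall inequality applied to $(x_t-\chi_k(t/g))_+$ gives $x_t\le\chi_k(t/g)+o(1)$, uniformly in $t$. Hence $t$ is regular for large $g$, and by induction so is $T$.

By Lemma \ref{lem:branch} and Theorem \ref{thm:dk}, the angles are less than $\pi/4$ and $\|\sin2\Theta_T\|_F^2\le4x_T/g$. Therefore $\|\sin\Theta_T\|_F^2\le\rho\,(\chi_k(\tau)+o(1))$. \qed

\subsection{Proof of the Lower Bounds}

We construct a cycle of moves which nearly attains \eqref{eq:gain}. Fix $L>0$ and an integer $m\ge2$; implied constants may depend on both. Let $X$ have type $(b)$ with $\sqrt g/4\le b^2\le Lg$, and put
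$$x=b^2/g,\qquad c=\min(x,1),\qquad\bar c=\sqrt{1-c^2},\qquad\eta=(x+c)/2.$$
Choose $k$ mutually orthogonal three-dimensional subspaces, the first containing the range of $X$. We make $2m^2$ moves in which $V$ has one column in each subspace, $C$ is block diagonal and $D$ is diagonal. Such moves act separately on the blocks. In blocks $2,\dots,k$ we use the move of Lemma \ref{lem:ops}(a), which produces $b_j^2=m^2/2$ in each.

In the first block every move will change the matrix by $O(1)$, so its extreme eigenvalues remain $\pm b+O(1)$ and its middle eigenvalue remains $O(1)$. At each move let $z$ be the current middle eigenvector. Complete it to an orthonormal basis $v,y,z$ of the block with $y^\top Xy=x/2$, and use $v$ as the column of $V$. Then $G=y^\top Xv$ satisfies $G^2=b^2+O(b)$, so $G^2/g=x+o(1)$. In the basis $y,z$, take
$$C=\pm\frac12\begin{pmatrix}c&\bar c\\ \bar c&-c\end{pmatrix}.$$
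On odd moves use the upper sign and the entry $1/g$ in $D$. On even moves use the lower sign and the entry $0$. These moves are allowed for large $g$, and the block becomes
$$
\begin{pmatrix}v^\top Xv&G&0\\ G&x/2\pm\eta+o(1)&\pm\bar c/2\\0&\pm\bar c/2&\mp c/2\end{pmatrix}.
$$
Its leading $2\times2$ submatrix has eigenvalues $b+O(1)$ and $-b+O(1)$. Taking the Schur complement in the eigenvalue equation shows that the new middle eigenvalue is $\mp c/2+O(1/b)$. Now compare traces and Frobenius norms. The sum of the two extreme eigenvalues changes by $\pm\eta+o(1)$, and the sum of their squares changes by
$$\eta^2+\frac{\bar c^2}2\pm x\eta+o(1)=\frac{2+\varphi(x)}4\pm x\eta+o(1).$$
Over the $2m^2$ moves the signed terms cancel. The product of the extreme eigenvalues is then $-b^2-m^2(2+\varphi(x))/4+o(1)$.

One projection, using \eqref{eq:clean} in the first block and the columns $v_j$ in the others, gives a matrix of type $(b_1,\dots,b_k)$. We then apply Lemma \ref{lem:ops}(b) for $j=2,\dots,k$. The whole cycle has $m'=2m^2+1+(k-1)m$ moves and ends at a type $(\tilde b)$ with
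$$
\tilde b^2=b^2+\frac{m^2}4\Big(2+\varphi(x)+2(k-1)\cos^{2m}\frac\pi{2m}\Big)+o(1).
$$
Given a small $\varepsilon>0$, choose first $m$ and then $g$ large. A cycle increases $x$ by at least $(1-\varepsilon)m'f_k(x)/g$ and by at most $O(1/g)$. It therefore increases $\chi_k^{-1}(x)=\int_0^xd\xi/f_k(\xi)$ by at least $(1-2\varepsilon)m'/g$.

The construction in Theorem \ref{thm:lower}, followed by Lemma \ref{lem:ops}(b), reaches a valid starting point in $O(\sqrt g)$ moves. Repeating the cycle, we reach a type $(b)$ with $L\le b^2/g\le L+o(1)$ in at most
\begin{equation}\label{eq:count}
\frac{\chi_k^{-1}(L)}{1-2\varepsilon}\,g+o(g)
\end{equation}
moves.

If $\tau<\tau_k$, take any $L<\chi_k(\tau)$. For small $\varepsilon$ the number \eqref{eq:count} is less than $T$. Lemma \ref{lem:last} then gives $\sup\|\sin\Theta_T\|_2^2\ge b^2/g^2\ge\rho L$, which completes (i).

If $\tau>\tau_k$, take $L$ with $\tau_k+52/L<\tau$. By Lemma \ref{lem:ops}(c), a further $52g/L$ moves suffice to pass $g/2$. Since $\chi_k^{-1}(L)<\tau_k$, the total is less than $T$ for small $\varepsilon$, and Lemma \ref{lem:last} gives (ii). \qed
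\medskip

Two features of Theorem \ref{thm:main} cannot be seen in a single update. First, failure is abrupt: at any fixed fraction of the critical time, the error still tends to zero with $\rho$. Second, the two norms have the same limit, with $\chi_k(\tau)\sim k\tau/4$ for small $\tau$. The largest angle after one update has a bound independent of $k$, but repeated updates can gather the errors of all $k$ directions into one.

\section{Incremental Spectral Clustering}\label{sec:cluster}

IASC works with the shifted Laplacian, which is the identity plus the normalised adjacency matrix. It is positive semi-definite, so Theorem \ref{thm:post} can be evaluated alongside the algorithm. Its discarded eigenvalues, however, typically lie around $1$, and the denominators in that theorem and in \eqref{eq:dgc} are then unfavourable. Following the idea of shifting the unknown spectrum \cite{mss}, one can update the normalised adjacency matrix itself, which has the same eigenvectors. Vertices that have not yet arrived are represented by zero rows and columns.

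Suppose that each of these matrices has $k$ eigenvalues at least $\sigma$ and the others in $[-\beta,\beta]$, so that $\rho=2\beta/(\sigma-\beta)$. Let $0<\varepsilon\le1/2$ and let $p$ be as in Theorem \ref{thm:sqrt}. Since $\sin2\theta\ge\sqrt2\sin\theta$ for $0\le\theta\le\pi/4$, that theorem gives $\|\sin\Theta_T\|_F\le\varepsilon$ whenever
$$T\le\min\left\{\frac{\varepsilon^2}{p\rho^2},\ \frac1{\rho\sqrt{2p}}\right\}.$$
This is a recomputation period which is safe however many edges change.

\section{Discussion}\label{sec:discussion}

We have extended the perturbation bound of \cite{dgc} from one update to an arbitrary sequence. Chaining one-step estimates justifies about $\log(1/\rho)$ updates. The true number is asymptotically $\tau_k/\rho$, and before that time the worst-case error is asymptotically $\sqrt{\rho\,\chi_k(\rho T)}$.

The bounds of Section \ref{sec:quality} hold for every $\ell\ge k$, but optimality is proved only for $\ell=k$. The extremal sequences are general symmetric matrices whose leading eigenvalues may be very large, as the hypotheses of \eqref{eq:dgc} permit. We do not claim that they arise from graphs. It remains to find the critical time when extra eigenvectors are stored, or when the leading eigenvalues are also bounded above.

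\begin{thebibliography}{99}

\bibitem{brand} M.~Brand. Fast low-rank modifications of the thin singular value decomposition. \emph{Linear Algebra Appl.}, 415:20--30, 2006.

\bibitem{cgv} Y.~Chahlaoui, K.~Gallivan, and P.~Van~Dooren. Recursive calculation of dominant singular subspaces. \emph{SIAM J. Matrix Anal. Appl.}, 25:445--463, 2003.

\bibitem{dk} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{dgc} C.~Dhanjal, R.~Gaudel, and S.~Cl\'emen\c{c}on. Efficient eigen-updating for spectral graph clustering. arXiv:1301.1318, 2013.

\bibitem{eini} M.~Eini, A.~Karaaslanli, V.~Kalantzis, and P.~A. Traganitis. Subspace projection methods for fast spectral embeddings of evolving graphs. arXiv:2603.19439, 2026.

\bibitem{fl} F.~Feppon and P.~F.~J. Lermusiaux. A geometric approach to dynamical model order reduction. \emph{SIAM J. Matrix Anal. Appl.}, 39:510--538, 2018.

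\bibitem{hj} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem{kaczmarz} S.~Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.

\bibitem{kv} E.~Kieri and B.~Vandereycken. Projection methods for dynamical low-rank approximation of high-dimensional problems. \emph{Comput. Methods Appl. Math.}, 19:73--92, 2019.

\bibitem{kl} O.~Koch and C.~Lubich. Dynamical low-rank approximation. \emph{SIAM J. Matrix Anal. Appl.}, 29:434--454, 2007.

\bibitem{kp} E.~Kopeck\'a and A.~Paszkiewicz. Strange products of projections. \emph{Israel J. Math.}, 219:271--286, 2017.

\bibitem{laenen} S.~Laenen and H.~Sun. Dynamic spectral clustering with provable approximation guarantee. arXiv:2406.03152, 2024.

\bibitem{mss} R.~Mitz, N.~Sharon, and Y.~Shkolnisky. Symmetric rank-one updates from partial spectrum with an application to out-of-sample extension. arXiv:1710.02774, 2017.

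\bibitem{ms} R.~Mitz and Y.~Shkolnisky. A perturbation-based kernel approximation framework. arXiv:2009.02955, 2020.

\bibitem{ng} A.~Ng, M.~Jordan, and Y.~Weiss. On spectral clustering: analysis and an algorithm. In \emph{Advances in Neural Information Processing Systems 14}, pages 849--856, 2001.

\bibitem{seelmann} A.~Seelmann. Semidefinite perturbations in the subspace perturbation problem. arXiv:1708.02463, 2017.

\bibitem{staykov} S.~Staykov. Incremental SVD for large-scale dynamic matrices: accuracy, subspace stability, refresh strategies, and financial factor-based risk models. arXiv:2605.24514, 2026.

\bibitem{zha} H.~Zha and H.~D. Simon. On updating problems in latent semantic indexing. \emph{SIAM J. Sci. Comput.}, 21:782--791, 1999.

\end{thebibliography}

\end{document}
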